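# Learning Without Equilibrium in Misspecified Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esponda and Pouzo showed that a steady state of Bayesian learning in a Markov decision process is a Berk-Nash equilibrium if learning is exhaustive. We ask what remains without this condition. For every discount factor $\delta\in(0,1)$, we construct a problem with two subjective models in which, from every full-support prior, behavior converges almost surely to a state-action pair that has probability zero in every equilibrium. In any regular problem with $\delta>0$, the outcomes of equilibria with exhaustive learning are exactly those that survive the addition of options that a Bayesian never uses. We then measure the failure. In a regular problem with $K$ models, a weakly identified steady state that the agent does not expect to leave is an approximate equilibrium, with per-period error at most $8\delta D\min\{1,\sqrt{(1-\delta)\ln K}\}$, where $D$ is the range of payoffs plus continuation values. For $K\ge(16/(1-\delta))^4$, this bound is attained up to a universal constant, again almost surely and from every full-support prior.

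## 1 Introduction

Dynamic decision problems with learning are hard to analyze because the agent's belief is a state variable. Esponda and Pouzo (2015), henceforth EP, proposed to study their long-run outcomes through Berk-Nash equilibrium. In equilibrium, the agent solves a Markov decision process with a fixed belief, and this belief is concentrated on the models that best fit the data she generates.

The proposal replaces one Bellman equation by another. Let $Q_\theta$ be the transition function in model $\theta$, and let $\bar Q_\mu=\int Q_\theta\,\mu(d\theta)$. A Bayesian agent with belief $\mu$ solves

$$W(s,\mu)=\max_{x\in\Gamma(s)}\sum_{s'}\bar Q_\mu(s'\mid s,x)\{\pi(s,x,s')+\delta W(s',\mu')\},\tag{1}$$

where $\mu'$ is her posterior. An agent with fixed belief $\nu$ solves

$$V_\nu(s)=\max_{x\in\Gamma(s)}\sum_{s'}\bar Q_\nu(s'\mid s,x)\{\pi(s,x,s')+\delta V_\nu(s')\}.\tag{2}$$

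The first agent knows that $\theta$ is drawn once. The second behaves as if it were redrawn every period, so she may be tempted by plans that succeed in none of her models. EP call this a negative value of experimentation.

Their Theorem 2 shows that steady states of (1) are equilibria in two cases. Either $\delta$ is at most a threshold, which may be zero, or learning is *exhaustive*, meaning that the agent expects no observation to move her limiting belief. They also give an example in which, for some priors, the conclusion fails.

That example leaves room for three improvements. Equilibrium might still describe limits that do not depend on the prior. Exhaustive learning might be replaced by a milder condition on the learning process. Or steady states might always be approximate equilibria.

We rule out the first two. For every $\delta\in(0,1)$, there is a problem with two models in which all full-support priors lead almost surely to the same outcome, and its support is disjoint from that of every equilibrium (Theorem 1). Moreover, in any regular problem, an equilibrium outcome that cannot be supported with exhaustive learning can be eliminated without affecting the learning process (Theorem 2).

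The third improvement is possible. Consider a steady state in which the best-fitting models agree on the path of play and predict that play stays there. With $K$ models, some best-fitting belief makes the agent's behavior optimal up to a per-period loss of order

$$\delta D\min\{1,\sqrt{(1-\delta)\ln K}\},$$

where $D$ is the range of the term in braces in (2) (Theorem 3). Given $D$, the numbers of states and actions play no role. For $K\ge(16/(1-\delta))^4$, this order is exact, even among limits reached from every full-support prior (Theorem 4). Thus, when $D$ and $K$ are bounded, the error vanishes for very patient agents as well as for very impatient ones.

The closest work is EP and its published version (Esponda and Pouzo, 2021), which gives further sufficient conditions based on identification. Our constructions build on the device in EP's example, a prize that can be won only if $\theta$ changes. Feedback that undermines whichever model the agent favors appears in Nyarko (1991) and in Fudenberg, Romanyuk and Strack (2017), where it can lead to an uninformative action. That action is optimal for some fixed belief, whereas ours is optimal for none. Esponda, Pouzo and Yamamoto (2021) and Fudenberg, Lanzani and Strack (2021) study limits of misspecified learning in static problems, where the value of experimentation is nonnegative.

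Theorem 3 is related to reinforcement learning. The regret bounds of Bartlett and Tewari (2009) and Jaksch, Ortner and Auer (2010) compare a learner with an agent who knows the true model, and they grow with the numbers of states and actions. Wang and Si (2026) show that, under weak communication, learning secures the optimal long-run average payoff of the worst model, and they study the transient loss. Our benchmark is the worst *mixture* of models, and our bound is uniform over problems. Its proof uses the idea of charging losses to the decline in posterior entropy, as in Russo and Van Roy (2016).

Section 2 presents the framework and Section 3 an example. Section 4 contains Theorems 1 and 2, and Section 5 studies approximate equilibrium.

## 2 Subjective Markov decision processes

### 2.1 Setup

We follow EP. There are finite sets of states and actions. The set of actions feasible at $s$ is $\Gamma(s)$, the payoff is $\pi(s,x,s')$, and the true transition function is $Q$. Throughout, $\delta\in(0,1)$.

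**Definition 1.** A *subjective Markov decision process* (SMDP) consists of these primitives, an initial distribution over states, and a family of transition functions $\{Q_\theta:\theta\in\Theta\}$. It is *regular* if $\Theta$ is a compact subset of a Euclidean space, $Q_\theta$ is continuous in $\theta$, and, for a dense set of $\theta$, $Q_\theta$ is positive wherever $Q$ is.

A transition function satisfies *full communication* if every state can be reached from every state with positive probability under some feasible actions.

An action is *Bayes-optimal* at $(s,\mu)$ if it attains the maximum in (1). It is *$\nu$-optimal* at $s$ if it attains the maximum in (2). As usual, $W(s,\mu)$ is the highest expected discounted payoff over history-dependent plans when $\theta$ is drawn once from $\mu$. A *strategy* $\sigma$ maps states to distributions over feasible actions. Its value under $\bar Q_\nu$ is $V^\sigma_\nu$.

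### 2.2 Equilibrium and steady states

An *outcome* $m$ is a distribution over feasible state-action pairs. We write $\mathbb S_m$ for the set of states that it visits with positive probability. The outcome is *stationary given* $\sigma$ if

$$m(s',x')=\sigma(x'\mid s')\sum_{s,x}Q(s'\mid s,x)\,m(s,x)\quad\text{for all }(s',x').$$

With KL denoting Kullback-Leibler divergence, the best-fitting models are

$$\Theta_Q(m)=\arg\min_\theta\sum_{s,x}m(s,x)\,\mathrm{KL}\big(Q(\cdot\mid s,x)\,\|\,Q_\theta(\cdot\mid s,x)\big).$$

**Definition 2.** A pair $(\sigma,m)$ is a *Berk-Nash equilibrium* if $m$ is stationary given $\sigma$ and $\sigma$ uses only $\nu$-optimal actions for some $\nu\in\Delta(\Theta_Q(m))$. It has *exhaustive learning* if $\nu$ can be chosen so that Bayes' rule leaves it unchanged after every transition that is possible under $\bar Q_\nu$.

Every regular SMDP has an equilibrium (EP, Theorem 1).

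An *optimal policy* assigns to each belief a strategy that uses only Bayes-optimal actions. Together with a prior and the true $Q$, it generates beliefs $\mu_t$, strategies $\sigma_t$, and empirical frequencies $m_t$ of state-action pairs.

**Definition 3.** A pair $(\sigma,m)$ is a *steady state* if, for some full-support prior and optimal policy, $(\sigma_t,m_t)\to(\sigma,m)$ with positive probability.

We use the following result. It is contained in EP's Lemmas 4 and 5 and in the part of the proof of their Theorem 2 that uses neither impatience nor exhaustive learning.

**Lemma 1 (EP).** *If $(\sigma,m)$ is a steady state of a regular SMDP, then $m$ is stationary given $\sigma$, and there is a belief $\mu^*\in\Delta(\Theta_Q(m))$ at which $\sigma$ uses only Bayes-optimal actions.*

**Definition 4.** An outcome $m$ is *weakly identified* if all models in $\Theta_Q(m)$ have the same transition probabilities at every pair in the support of $m$. It is *closed* if $Q_\theta(\mathbb S_m\mid s,x)=1$ for all such models and pairs.

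Stationary outcomes have both properties when the SMDP is correctly specified, that is, when $Q=Q_\theta$ for some $\theta$. They are also closed whenever all models have the same support as $Q$.

## 3 Example

Let $\Theta=\{1,2\}$, $a=(1-\delta)/4$, and $M=8/(\delta a)$. The states are $o$, $w$, $l_1$, and $l_2$. The agent perceives the following actions, of which the first three are feasible everywhere.

- *Rest* pays 0 and leads to $o$.
- *Bet on $j$* leads to $w$ if $\theta=j$ and to $o$ otherwise. It pays $a$ if the next state is $w$ and $-1$ otherwise.
- *Buy* a report. This pays $-1$ and leads to $l_k$, where $k\ne\theta$ is the false model.
- *Hold* the report, which is feasible at $l_k$. This leads to $w$ if $\theta=k$ and stays at $l_k$ otherwise. It pays $M$ if the next state is $w$ and 0 otherwise.

A Bayesian who starts at $o$ knows that she will never win $M$, so her discounted gains total at most $a/(1-\delta)=1/4$. At the uniform belief, a bet loses 1 with probability $1/2$ and a report costs 1. Resting is therefore her only optimal action.

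Now fix a belief $\nu$ and let $q=\min\{\nu(1),\nu(2)\}$. If $q\le a/4$, betting on the likelier model earns at least $a/2$ per period. If $q>a/4$, buying and then holding once wins $M$ with perceived probability $2q(1-q)>a/4$. This plan is worth at least $-1+\delta Ma/4=1$. Hence $(1-\delta)V_\nu(o)\ge a/2$ for every $\nu$, and no fixed belief justifies resting at $o$.

The next definition records the features that we need. It does not involve the true transition function.

**Definition 5.** Let $\Theta=\{1,\dots,K\}$, and let $u$ be the uniform belief. Suppose that an action *rest* is feasible everywhere, pays 0, and leads to a state $o$ in every model. The problem is a *trap with margin* $g>0$ if

(i) rest is the only Bayes-optimal action at $(o,u)$, and

(ii) $(1-\delta)V_\nu(o)>g$ for every $\nu\in\Delta(\Theta)$.

The example is a trap with margin $a/4$.

## 4 Failure of the equilibrium foundation

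A trap produces a steady state outside equilibrium for priors near $u$. We now show that misspecification can draw the agent into it from any full-support prior. For later use we keep track of the following quantity.

**Definition 6.** The *stakes* of an SMDP are the smallest number $D$ such that, for each $\nu\in\Delta(\Theta)$, the numbers $\pi(s,x,s')+\delta V_\nu(s')$ lie in an interval of length $D$.

**Lemma 2.** *Take a trap with margin $g$ and stakes below $\bar D$. There is a regular SMDP with the same $\Theta$ and $\delta$ that is also a trap with margin $g$ and stakes below $\bar D$, with resting state $o^*$, such that:*

*(i) $Q$ and all $Q_\theta$ have the same support and satisfy full communication;*

*(ii) for every initial state, full-support prior, and optimal policy, almost surely $(s_t,x_t)=(o^*,\mathrm{rest})$ for all large $t$.*

*Proof.* See the Appendix.

The construction asks the agent to guess $\theta$, for a small stake, whenever she does not rest. She believes that the guess affects neither transitions nor information, so she names the most likely model however patient she is. In truth, the next observation nearly always counts against the model that she named. This flattens her belief until she stops.

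**Theorem 1.** *For every $\delta\in(0,1)$ there is a regular SMDP with two models, satisfying (i) of Lemma 2, and a state-action pair with the following properties. From every full-support prior and under every optimal policy, the agent almost surely ends up repeating this pair forever. The pair has probability zero in every Berk-Nash equilibrium.*

*Proof.* Apply Lemma 2 to the example. Since $V_\nu(o^*)>0$, resting at $o^*$ yields $\delta V_\nu(o^*)<V_\nu(o^*)$ for every $\nu$. ∎

Convergence here takes place in finite time, after which beliefs and strategies are constant. There are countably many finite histories, so the limit is almost surely a steady state. Its outcome is weakly identified and closed, and every model fits it perfectly.

We next show that the role of exhaustive learning is not confined to special problems.

**Definition 7.** An *irrelevant extension* of a regular SMDP is a regular SMDP obtained by adding states and actions, possibly none, such that:

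(i) $\Theta$, $\delta$, the initial distribution, and the payoffs and transitions of the original state-action pairs are unchanged;

(ii) no added action is Bayes-optimal at an original state under any belief.

At the original states, the value function of such an extension solves the original equation (1). The extension therefore has the same learning dynamics for every prior.

**Theorem 2.** *Consider a regular SMDP with $\delta\in(0,1)$. An outcome is an equilibrium outcome of every irrelevant extension if and only if it is the outcome of an equilibrium with exhaustive learning.*

*Proof.* See the Appendix.

The proof adds a gamble that loses money in every model, but whose perceived value under a fixed belief increases with the variance of that belief. The theorem is a converse to EP's result. Suppose that a condition guarantees that the outcome of a steady state is an equilibrium outcome, and that the condition is unaffected by options the agent never uses. Then it can cover only outcomes that are supported with exhaustive learning.

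## 5 Approximate equilibrium

Theorem 1 shows that steady states need not be close to equilibria in behavior. They may still be close in incentives.

**Definition 8.** The *equilibrium gap* of a steady state $(\sigma,m)$ is

$$\mathrm{gap}(\sigma,m)=\min_{\nu\in\Delta(\Theta_Q(m))}\ \max_{s\in\mathbb S_m}\ (1-\delta)\big(V_\nu(s)-V^\sigma_\nu(s)\big).$$

This is the perceived per-period loss under the best-fitting belief most favorable to $\sigma$. If $m$ is closed, the gap is zero exactly when $m$ is an equilibrium outcome.

**Theorem 3.** *Let $(\sigma,m)$ be a steady state of a regular SMDP with stakes $D$. Suppose that $m$ is weakly identified and closed, and that $\Theta_Q(m)$ has at most $K$ elements, where $K\ge2$. Then*

$$\mathrm{gap}(\sigma,m)\le 8\,\delta D\min\{1,\sqrt{(1-\delta)\ln K}\}.$$

*The bound also holds for larger or infinite $\Theta_Q(m)$ if it has a subset $\Theta'$ of at most $K$ elements such that each model in $\Theta_Q(m)$ is within total variation distance $(1-\delta)^2$ of some model in $\Theta'$, uniformly over state-action pairs.*

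*Proof.* See the Appendix.

The idea is that the Bayesian could imitate a fixed-belief agent, revising the fixed belief every $T$ periods. Each revision costs at most $D$. Between revisions her belief is out of date, but the resulting forecast error is of second order. It matters only to the extent that the posterior has moved *and* the models disagree about the next transition. Both effects can be charged to the decline in entropy, which totals at most $\ln K$. Balancing the two costs gives the bound.

**Remark 1.** Suppose that every $Q_\theta$ satisfies full communication. Under uniformly random actions, every $\bar Q_\nu$ is then irreducible, and by compactness the expected hitting times have a common bound $\tau$. It follows that $D\le(1+\tau)(\max\pi-\min\pi)$ for all $\delta$. If also $\Theta\subset\mathbb R^d$ and $\theta\mapsto Q_\theta$ is Lipschitz, Theorem 3 gives a gap of order at most $\sqrt{d(1-\delta)\ln(1/(1-\delta))}$ as $\delta\to1$.

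The next result shows that Theorem 3 cannot be improved when there are many models.

**Theorem 4.** *For every $\delta\in(0,1)$ and every integer $K\ge(16/(1-\delta))^4$, there is a regular SMDP with $K$ models and stakes below 3, satisfying (i) of Lemma 2, with the following property. From every full-support prior and under every optimal policy, behavior converges almost surely to a weakly identified and closed steady state with*

$$\mathrm{gap}(\sigma,m)\ge10^{-4}\,\delta\min\{1,\sqrt{(1-\delta)\ln K}\}.$$

*The same gap arises in a correctly specified SMDP with the uniform prior.*

*Proof.* See the Appendix.

The construction modifies the example so that a report lists a random fraction $\alpha$ of the false models. An agent with a diffuse fixed belief thinks that holding it wins a unit prize at a rate of order $\alpha$. An agent with a concentrated belief earns the same order from small bets. The Bayesian needs about $(\ln K)/\alpha$ reports before betting pays, and betting is worth only about $\alpha/(1-\delta)$. She rests when $\alpha^2$ is at most of order $(1-\delta)\ln K$.

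**Remark 2.** Closedness cannot be dropped from Theorem 3. Take two models and states $o,l,r_1,r_2$. At $o$ the agent can rest, bet, or pay 1 to apply for a test. A bet on $j$ leads to $r_\theta$, and it pays 1 on reaching $r_j$ and $-20$ on reaching the other such state. An application leads to $l$, where the only action leads to $r_\theta$. She believes that each of these three moves goes through with probability $1/2$ and otherwise leaves the state unchanged. In truth, none ever goes through. Each $r_j$ leads back to $o$, and all other payoffs are zero.

Let $\Omega$ be the value at $o$ of an informed agent. For $\delta$ near 1 and the uniform prior, applying until successful is worth at least $\Omega-7>0$, while betting until successful is worth at most $\Omega-9.5$. So she applies forever. The outcome is weakly identified and the stakes are bounded. Yet under any fixed belief her strategy loses $2/5$ per period in the long run, so the gap does not vanish as $\delta\to1$.

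## 6 Conclusion

Without exhaustive learning, Berk-Nash equilibrium can miss the only long-run outcome of Bayesian learning, and its predictions can depend on options that the learner never uses. For weakly identified and closed steady states, it remains valid as an approximation. We found the worst-case order of the error for every discount factor when $K\ge(16/(1-\delta))^4$. For smaller $K$ the upper bound still holds, but we do not claim that it is tight.

## Appendix

**Proof of Lemma 2.** *Construction.* Add a copy $o'$ of $o$, with the same actions, payoffs, and outgoing transitions. Transitions into $o'$ have probability zero under the original models and pay the same as transitions into $o$. Let $n$ be the resulting number of states.

The new states are the pairs $(s,i)$ with $i\in\Theta$, and we set $o^*=(o,1)$. Rest is feasible everywhere, pays 0, and leads to $o^*$ in truth and in every model. The other actions at $(s,i)$ are the pairs $(x,j)$, where $x\in\Gamma(s)\setminus\{\mathrm{rest}\}$ and $j\in\Theta$ is a guess. In model $\theta$, action $(x,j)$ leads to $(s',i')$ with probability

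$$\Big[(1-\eta)Q_\theta(s'\mid s,x)+\frac\eta n\Big]\,\frac{1-\eta\mathbf 1\{i'=\theta\}}{K-\eta}.$$

It pays $\pi(s,x,s')-\eta\mathbf 1\{i'=j\}$. In truth, it leads to $(o',j)$ with probability $1-\gamma$ and to a uniformly drawn state with probability $\gamma$.

For $\eta,\gamma\in(0,1)$, every action other than rest has full support, in truth and in every model. Such an action is feasible at $o^*$, by Definition 5(ii). This proves regularity and (i).

*Choice of $\eta$.* At $\eta=0$, the agent's problem is the original one with duplicated states and actions. The values of plans are equicontinuous in $\eta$ and the belief, for both the Bayesian and the fixed-belief agent. Hence there is $\tau\in(0,1)$ such that, for all small $\eta$:

- the new problem is a trap with margin $g$ and stakes below $\bar D$;
- rest is the only Bayes-optimal action whenever $s\in\{o,o'\}$ and $\max_\theta\mu(\theta)\le(1+\tau)/K$.

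Fix such an $\eta\in(0,1/2)$ with $1/(1-\eta)\le1+\tau/2$.

*Convergence.* The guess enters (1) only through the expected payoff $-\eta(1-\eta\mu(j))/(K-\eta)$. An optimal guess therefore maximizes $\mu(j)$.

We use a relative-entropy potential, as in the analysis of multiplicative weights (Freund and Schapire, 1999):

$$\Phi=\mathrm{KL}(u\,\|\,\mu)+2\cdot\mathbf 1\{s\notin\{o,o'\}\}\ \ge0.$$

Resting does not increase $\Phi$. After action $(x,j)$, the likelihood of observing $(o',j)$ is proportional to $1-\eta\mathbf 1\{\theta=j\}$. This observation changes $\mathrm{KL}(u\|\mu)$ by

$$\ln(1-\eta\mu(j))-\frac{\ln(1-\eta)}K\ \le\ -\eta\mu(j)+\frac{\eta}{K(1-\eta)}.$$

If $s\in\{o,o'\}$, the decision not to rest implies $\mu(j)>(1+\tau)/K$, so $\Phi$ falls by at least $\eta\tau/(2K)$. If $s\notin\{o,o'\}$, the displayed change is at most 1 and the second term of $\Phi$ falls by 2, so the same conclusion holds.

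All subjective probabilities under $(x,j)$ are positive. Hence any transition raises $\Phi$ by at most a constant $C$ that does not depend on $\gamma$. Choose $\gamma>0$ so that

$$b=(1-\gamma)\frac{\eta\tau}{2K}-\gamma C>0.$$

Under the true law, $\Phi$ then falls by at least $b$ in conditional expectation in every period in which the agent does not rest. The expected number of such periods is at most $(\mathrm{KL}(u\|\mu_0)+2)/b<\infty$. This proves (ii). ∎

**Proof of Theorem 2.** If $\nu$ satisfies exhaustive learning, Bayes' rule gives $Q_\theta=\bar Q_\nu$ for $\nu$-almost all $\theta$. Conversely, point masses satisfy exhaustive learning. So an equilibrium has exhaustive learning exactly when a point mass supports it.

*If.* Let a point mass $\nu$ support $(\sigma,m)$, and take an irrelevant extension. At a point mass, (1) and (2) coincide, so no added action is $\nu$-optimal at an original state. Thus $V_\nu$ is unchanged at the original states and $\sigma$ remains optimal there. Complete $\sigma$ optimally at the new states. Stationarity and $\Theta_Q(m)$ are unaffected.

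*Only if.* The original SMDP is an irrelevant extension of itself, so $m$ is one of its equilibrium outcomes. Let $\mathcal B$ be the set of $\nu\in\Delta(\Theta_Q(m))$ for which every pair in the support of $m$ is $\nu$-optimal. This set is nonempty and compact. Suppose that it contains no point mass.

Rescale so that $\Theta\subset[-1/2,1/2]^d$. By compactness, there is $v>0$ such that

$$E_\nu\|\theta\|^2-\|E_\nu\theta\|^2\ge v\quad\text{for all }\nu\in\mathcal B.$$

A *signal* is a vector in $\{-1,1\}^d$. In model $\theta$ it has independent coordinates and mean $\theta$. In truth it is uniform.

Let $R=\max|\pi|/(1-\delta)$ and fix $\hat s\in\mathbb S_m$. Add one action at $\hat s$. It pays $-(2R+1)$ and leads to a new state recording two independent signals $y,y'$. The only action there leads to a new state that also records a third signal $y''$, and pays $M\,y\cdot(y'-y'')$. The only action at that state returns to $\hat s$ and pays 0. The extended SMDP is regular.

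For each fixed $\theta$, the gamble has mean zero. Hence $|W|\le R$ at the original states, and the new action is worth at most $-(2R+1)+R<-R$ to a Bayesian. The extension is therefore irrelevant for every $M$.

Suppose that some $\nu$ supports $m$ in the extension. An original action is then $\nu$-optimal at $\hat s$, so $V_\nu$ solves the original equation (2) at the original states. It follows that $\nu\in\mathcal B$ and $|V_\nu(\hat s)|\le R$. Under $\bar Q_\nu$, however,

$$E[y\cdot y']=E_\nu\|\theta\|^2\quad\text{and}\quad E[y\cdot y'']=\|E_\nu\theta\|^2.$$

The new action is thus worth at least $-(2R+1)+\delta Mv-R$. For $M>(4R+1)/(\delta v)$ this exceeds $R$, a contradiction. ∎

For the proof of Theorem 3, note that each $V_\nu(s)$ is an average of numbers of the form $\pi+\delta V_\nu$. Hence

$$\max V_\nu-\min V_\nu\le D\quad\text{and}\quad\max\pi-\min\pi\le2D.\tag{3}$$

We also rely on the following claim.

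**Claim A.** *Let $\Theta'\subseteq\Theta$ have at most $K$ elements, and let $\rho=\min_{\nu\in\Delta(\Theta')}\min_s(1-\delta)V_\nu(s)$. For every $\mu\in\Delta(\Theta')$, state $s$, and integer $T\ge1$,*

$$(1-\delta)W(s,\mu)\ge\rho-\delta D\Big[\frac1T+2(T-1)(1-\delta)\ln K\Big].$$

**Proof of Claim A.** Consider the following plan. At each date $kT$, set $\nu=\mu_{kT}$ and follow a deterministic $\nu$-optimal strategy for $T$ periods. Expectations refer to the law under which $\theta$ is drawn once from $\mu$. Let $H_t$ be the expected entropy of $\mu_t$. This sequence is nonincreasing and lies in $[0,\ln K]$.

*Forecast errors.* Fix $t$ with $kT\le t<(k+1)T$, and evaluate all transition functions at $(s_t,x_t)$. With $\|\cdot\|$ denoting total variation distance, put

$$e_t=\|\bar Q_{\mu_t}-\bar Q_\nu\|,\qquad d_\theta=\|Q_\theta-\bar Q_{\mu_t}\|\le1,\qquad a_\theta=\big|\sqrt{\mu_t(\theta)}-\sqrt{\nu(\theta)}\big|.$$

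We have

$$\bar Q_{\mu_t}-\bar Q_\nu=\sum_\theta(\mu_t(\theta)-\nu(\theta))(Q_\theta-\bar Q_{\mu_t})$$

and $|\mu_t(\theta)-\nu(\theta)|\le a_\theta^2+2a_\theta\sqrt{\mu_t(\theta)}$. Therefore

$$e_t\le2\sum_\theta a_\theta^2+\sum_\theta\mu_t(\theta)d_\theta^2\le2\,\mathrm{KL}(\mu_t\|\nu)+\frac12\sum_\theta\mu_t(\theta)\,\mathrm{KL}(Q_\theta\|\bar Q_{\mu_t}).$$

The last step bounds squared Hellinger distance by KL and uses Pinsker's inequality.

Beliefs are a martingale, so $E\,\mathrm{KL}(\mu_t\|\nu)=H_{kT}-H_t$. The last sum is the conditional mutual information between $\theta$ and $s_{t+1}$, and its expectation is $H_t-H_{t+1}$. Thus

$$Ee_t\le2(H_{kT}-H_{(k+1)T}),\qquad\text{and also}\quad e_{kT}=0.\tag{4}$$

*Payoffs.* Let $h=V_\nu-\min V_\nu$, which takes values in $[0,D]$. Write $\pi_t$ for the payoff at date $t$. The action $x_t$ attains the maximum in (2), and $s_{t+1}$ has conditional law $\bar Q_{\mu_t}$. Definition 6 and the inequality $(1-\delta)\min V_\nu\ge\rho$ give

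$$E[\pi_t-\rho+\delta h(s_{t+1})-h(s_t)]\ge-D\,Ee_t.$$

Multiply by $\delta^t$ and sum over the block. The terms in $h$ telescope. At most $T-1$ of the errors are nonzero, and each of these has $\delta^t\le\delta$. By (4),

$$E\sum_{t=kT}^{(k+1)T-1}\delta^t(\pi_t-\rho)\ge-D\delta^{(k+1)T}-2\delta D(T-1)(H_{kT}-H_{(k+1)T}).$$

The claim follows by summing over $k$ and using $\delta^T/(1-\delta^T)\le\delta/(T(1-\delta))$. ∎

**Proof of Theorem 3.** Take $\mu^*$ from Lemma 1. By stationarity, every action that $\sigma$ uses at a state in $\mathbb S_m$ forms a pair in the support of $m$. At these pairs, the best-fitting models agree and keep the state in $\mathbb S_m$, so $\mu^*$ does not move. On $\mathbb S_m$, the function $W(\cdot,\mu^*)$ therefore solves the linear equations that define the value of $\sigma$ under this common transition function. That is,

$$W(s,\mu^*)=V^\sigma_\nu(s)\quad\text{for all }s\in\mathbb S_m\text{ and }\nu\in\Delta(\Theta_Q(m)).\tag{5}$$

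Put $z=(1-\delta)\ln K$. The Bayesian can copy the first action of the agent with fixed belief $\mu^*$ and obtain the same expected first-period payoff. By (3),

$$(1-\delta)\big(V_{\mu^*}(s)-W(s,\mu^*)\big)\le2\delta D.$$

Together with (5), this proves the theorem when $\sqrt z\ge1/4$. That case includes every $\delta<1/2$.

Now let $\sqrt z<1/4$, so that $\delta\ge1/2$. Let $\Theta'$ be as in the statement, with $\Theta'=\Theta_Q(m)$ if the latter has at most $K$ elements. Map each best-fitting model to a nearest one in $\Theta'$, and let $\mu$ be the image of $\mu^*$.

Under any plan, a model and its image can be coupled so that their paths differ by the end of period $t$ with probability at most $(t+1)(1-\delta)^2$. By (3), $|W(s,\mu^*)-W(s,\mu)|\le2D$.

Let $\nu$ attain the minimum that defines $\rho$. Then $(1-\delta)V_\nu(s)\le\rho+(1-\delta)D$ for all $s$. Apply Claim A with $T=\lceil(2z)^{-1/2}\rceil$ and use (5):

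$$\mathrm{gap}(\sigma,m)\le2\sqrt2\,\delta D\sqrt z+3(1-\delta)D.$$

Since $\delta\ge1/2$ and $K\ge2$, we have $1-\delta\le\delta\sqrt{2z/\ln2}\le1.7\,\delta\sqrt z$. The right side is therefore at most $8\delta D\sqrt z$. ∎

**Proof of Theorem 4.** Let $\Theta=\{1,\dots,K\}$ and put

$$z=(1-\delta)\ln K,\qquad\alpha=\min\{1/2,\sqrt z\},\qquad c=\frac\delta{150},\qquad\varepsilon=\frac{\delta\alpha}{4000}.$$

The assumption on $K$ gives $\ln K>8$, $\alpha\ge(1-\delta)/2$, and $\alpha\sqrt K\ge128$.

The states are $o$, $w$, and the subsets $A\subseteq\Theta$, which we call lists. The first three actions below are feasible everywhere.

- *Rest* pays 0 and leads to $o$.
- *Bet on $B$*, where $B\subseteq\Theta$ and $|B|\le\sqrt K$, leads to $w$ if $\theta\in B$ and to $o$ otherwise. It pays $3\varepsilon$ if the next state is $w$ and $-\varepsilon$ otherwise.
- *Buy* pays $-c$. It leads to a list that excludes $\theta$ and includes each other model independently with probability $\alpha$.
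- *Hold* is feasible at a list $A$. It leads to $w$ if $\theta\in A$ and stays at $A$ otherwise. It pays 1 if the next state is $w$ and 0 otherwise.

*Step 1: the stakes are below 3.* Fix $\nu$. Let $v=V_\nu(o)=V_\nu(w)\ge0$ and $r=(1-\delta)v$. For a list $A$ with $q=\nu(A)$, equation (2) reads

$$V_\nu(A)=\max\{v,\ q(1+\delta v)+(1-q)\delta V_\nu(A)\}.$$

Its solution is

$$V_\nu(A)-v=\max\Big\{0,\ \frac{q-r}{1-\delta+\delta q}\Big\}\in[0,1].\tag{6}$$

Payoffs lie in $[-c,1]$, so the stakes are at most $2+c$.

*Step 2: $r\ge\varepsilon$ for every $\nu$.* Let $B=\{\theta:\nu(\theta)\ge K^{-1/2}\}$, so that $|B|\le\sqrt K$. If $\nu(B)\ge1/2$, always betting on $B$ earns $\varepsilon(4\nu(B)-1)\ge\varepsilon$ per period.

Suppose that $\nu(B)<1/2$. In any model, consider $Y=\nu(A\setminus B)$ for a purchased list $A$. It is a sum of independent terms in $[0,K^{-1/2}]$, so

$$EY\ge\alpha(1/2-K^{-1/2})\ge\alpha/4\quad\text{and}\quad\mathrm{Var}\,Y\le K^{-1/2}EY.$$

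Chebyshev's inequality gives $\Pr(Y<EY/2)\le16/(\alpha\sqrt K)\le1/2$. Hence, under $\bar Q_\nu$, a purchased list has $q\ge\alpha/8$ with probability at least $1/2$.

If $r<\varepsilon$, such a list satisfies $q-r\ge q/2$ and $1-\delta\le16q$. Then (6) gives $V_\nu(A)-v\ge1/34$. The option to buy implies $v\ge-c+\delta v+\delta/68$. Thus $r\ge\delta/68-\delta/150>\varepsilon$, a contradiction.

*Step 3: rest is the only Bayes-optimal action at $(o,u)$.* Starting from $o$, the Bayesian assigns probability zero to the models on any list that she reaches. Holding therefore pays nothing and reveals nothing, and her payoff never exceeds $3\varepsilon$. Define

$$G=\frac{3\varepsilon}{1-\delta},\qquad\lambda=\frac4{\ln K}<\frac12,\qquad U(\mu)=G\min\Big\{1,\ \lambda\ln\big(K\max_\theta\mu(\theta)\big)\Big\}.$$

Then $0\le U\le G$ and $U(u)=0$. We show that, for every action after every history that she considers possible,

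$$E[\pi_t+\delta U(\mu')]\le U(\mu),\tag{7}$$

where $\mu$ and $\mu'$ are her current and next beliefs. This is immediate for rest and hold. It is also immediate when $U(\mu)=G$, since $3\varepsilon+\delta G=G$. So assume that $\max_\theta\mu(\theta)<K^{-3/4}$.

Consider a bet on $B$, and let $b=\mu(B)\le K^{-1/4}\le(1-\delta)/16$. A win raises $U$ by at most $G$. A loss raises it by at most $-G\lambda\ln(1-b)\le Gb$. The left side of (7) minus the right side is therefore at most

$$\varepsilon(4b-1)+2Gb\le\varepsilon\Big(\frac14-1+\frac38\Big)<0.$$

Consider a purchase. Let $P$ be the law of a set that includes each of the $K$ models independently with probability $\alpha$. The agent expects list $A$ with probability $P(A)\mu(A^c)/(1-\alpha)$, and her posterior is then $\mu(\cdot\mid A^c)$. By Jensen's inequality,

$$E\ln\frac{\max\mu'}{\max\mu}\le\ln E\frac1{\mu(A^c)}\le\ln\frac1{1-\alpha}\le2\alpha.$$

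Since $y\mapsto\min\{1,y\}$ is concave, nondecreasing, and 1-Lipschitz, $EU(\mu')\le U(\mu)+2G\lambda\alpha$. Using $\alpha^2\le z$, the left side of (7) minus the right side is at most

$$-c+\frac{24\varepsilon\alpha}z\le-\frac\delta{150}+\frac{24\delta}{4000}<0.$$

Iterating (7) shows that every plan from $(o,u)$ is worth at most 0, and strictly less if it starts with a bet or a purchase. Resting forever is worth 0.

*Step 4: conclusion.* Let $g=10^{-4}\delta\min\{1,\sqrt z\}$, which is below $\varepsilon$. By Steps 1–3, the problem is a trap with margin $g$ and stakes below 3.

Apply Lemma 2. Almost surely, behavior converges to a steady state whose outcome $m$ is the point mass on $(o^*,\mathrm{rest})$. This outcome is weakly identified and closed, and $\Theta_Q(m)=\Theta$. Since $V^\sigma_\nu(o^*)=0$, its gap is $\min_\nu(1-\delta)V_\nu(o^*)>g$.

For the correctly specified version, replace the true transition function of this SMDP by one of its subjective models, and start at $o^*$ with prior $u$. The agent rests forever, and the gap is unchanged. ∎
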